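# Weak sharp efficiency holds almost everywhere for finitely many convex objectives, but not for countably many

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that Lebesgue almost every efficient solution of a convex multiobjective problem with finitely many objectives is a local weak sharp efficient solution and is properly efficient. No polyhedrality, smoothness, multiplier condition or perturbation is needed, and the ordering cone may be any closed, convex and pointed cone definable in an o-minimal structure. As a consequence, for strictly convex objectives on a convex body, the Pareto set has a null boundary and is stable in measure under convex perturbations. We then show that finiteness is essential. There are countably many smooth, strongly convex objectives on a triangle for which the efficient solutions that are not weak sharp fill all but an arbitrarily small part of the area. These solutions form a Nikodym-type set. Finally, almost everywhere weak sharpness is extended to nonconvex definable problems, and to Lipschitz problems with more objectives than variables under all but countably many perturbations along a suitable line.

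**Keywords** Multiobjective optimization · Weak sharp efficiency · Proper efficiency · Stability of Pareto sets · Nikodym set

## 1 Introduction

We study the problem

$$\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in S,$$

where $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ is locally Lipschitz and $S\subset\mathbb R^n$ is nonempty and closed. Equality and inequality constraints are absorbed in $S$. The space $\mathbb R^m$ is ordered by a closed, convex and pointed cone $K$, the main case being the Pareto cone $K=\mathbb R^m_+$. A point $\hat x\in S$ is efficient iff

$$f(x)-f(\hat x)\notin -K\setminus\{0\},\quad\forall x\in S.$$

We write $E$ for the set of efficient solutions, and $\widetilde S:=S\cap f^{-1}(f(\hat x))$ for the fiber through $\hat x$.

Burke and Ferris [2] introduced weak sharp minima in order to keep linear growth while allowing nonisolated solutions. Zhu [1] carried this idea over to (MOP), as a relaxation of the sharp efficiency studied in [3,4]. Related notions appear in [5,6]. For efficient points and a general cone, the definition reads as follows.

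**Definition 1.1** A point $\hat x\in E$ is a *local weak sharp efficient solution* iff there are a neighborhood $U$ of $\hat x$ and $\eta>0$ such that

$$d\big(f(x)-f(\hat x),-K\big)\ge\eta\, d(x,\widetilde S),\quad\forall x\in S\cap U.\tag{1.1}$$

It is a *local sharp efficient solution* iff (1.1) holds with $\{\hat x\}$ in place of $\widetilde S$. It is *properly efficient* iff, for some $\eta>0$,

$$d\big(f(x)-f(\hat x),-K\big)\ge\eta\,\|f(x)-f(\hat x)\|,\quad\forall x\in S.\tag{1.2}$$

For $K=\mathbb R^m_+$, the left side of (1.1) is comparable to $\max_k\{f_k(x)-f_k(\hat x)\}$. Then (1.1) is the property defined in [1], and (1.2) is proper efficiency in the sense of Geoffrion [10]; see also [11].

The existing results obtain weak sharpness from additional structure. Zhu [1] assumes a multiplier inclusion at all nearby points of the fiber. Deng and Yang [7] and Zheng and Yang [8] treat weak sharp minima for linear and piecewise linear problems. Jiao, Lee and Pham [9] obtain Hölder-type versions for nondegenerate polynomial problems. Generic results such as [18,19] give second-order properties, and they perturb the data. For an arbitrary convex problem, the classical positive statement is the Arrow–Barankin–Blackwell theorem [12] on the density of properly efficient values. It gives neither (1.1) nor information on measure.

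This leaves a basic question: for a given problem, how many of the efficient solutions are weak sharp? We answer it in terms of Lebesgue measure on the decision space.

* If $S$ is convex, $f$ is $K$-convex and $K$ is definable, then almost every efficient solution satisfies both (1.1) and (1.2), and the best constant in (1.1) is explicit (Theorem 3.1). The exceptional set can have Hausdorff dimension $n$ (Example 3.1).
* For strictly convex objectives on a convex body, the Pareto set has a null boundary and is stable in measure under convex perturbations (Corollary 3.1).
* For countably many objectives these almost everywhere conclusions fail, already in the plane and for smooth, strongly convex objectives (Theorem 3.2).
* Without convexity, (1.1) holds almost everywhere on $E$ for definable problems. For the Pareto cone and $m>n$, it holds after all but countably many perturbations along a suitable line (Theorem 3.3). It can fail for unperturbed $C^\infty$ problems (Example 3.2).

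The positive results say nothing when $E$ is a null set. Their natural range is many-objective optimization, where $m>n$ and $E$ commonly has positive volume. Location problems are an example. We do not decide the case of a nondefinable cone in $\mathbb R^m$.

The link between the positive and negative results is geometric. At almost every point where weak sharpness fails for a convex problem, a whole ray issuing from the point consists of dominated points. Nikodym [16] showed that a set of positive measure can be accessible by a ray at each of its points. With finitely many objectives, the directions of the rays are regular enough to exclude this. With countably many, we construct such a set together with convex objectives that realize it.

The closest antecedents of the positive part are the theorems of Larman [13] and Caravenna and Daneri [14], by which the relative boundaries of the faces of a convex body or a convex function form a null set. The fact that a Lipschitz field of directions cannot produce a Nikodym set is familiar from the study of transport rays; compare [15]. Our subdivision of triangles is a relative of the Perron tree; see [17]. The new point in that construction is that it can be made compatible with a separating family of convex functions.

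Section 2 collects the tools. Section 3 contains the results, their proofs and the examples.

## 2 Preliminaries

We write $|X|$ for the Lebesgue measure of $X$, and $\nabla f(x)$ for the Jacobian matrix of $f$. The map $f$ is *$K$-convex* iff

$$\alpha f(x)+(1-\alpha)f(y)-f(\alpha x+(1-\alpha)y)\in K,\quad\forall x,y\in\mathbb R^n,\ \alpha\in[0,1].$$

For $K=\mathbb R^m_+$, this means that each $f_k$ is convex. If a $K$-convex map is differentiable at $x$, then

$$f(y)-f(x)-\nabla f(x)(y-x)\in K,\quad\forall y\in\mathbb R^n.\tag{2.1}$$

We use Alexandrov's theorem in the following form.

**Theorem 2.1** [20, Theorem 13.51] *A finite convex function $\varphi$ on $\mathbb R^n$ is differentiable on a set $D$ of full measure, and $\nabla\varphi$ is differentiable relative to $D$ at almost every point.*

Consider, for $j\in\mathbb N$, the set of $x\in D$ such that $\|\nabla\varphi(y)-\nabla\varphi(x)\|\le j\|y-x\|$ for all $y\in D$ with $\|y-x\|<1/j$. These Borel sets cover almost all of $\mathbb R^n$. Cutting them into small pieces, we obtain countably many Borel sets that cover almost all of $\mathbb R^n$ and on each of which $\nabla\varphi$ is Lipschitz.

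The same holds for a $K$-convex map $f$. Indeed, the dual cone of the pointed cone $K$ contains a basis of $\mathbb R^m$, and $\langle\lambda,f\rangle$ is convex for each $\lambda$ in that basis.

The word *definable* refers to a fixed o-minimal structure on the real field. It may be read as *semialgebraic*, which already covers polyhedral, second-order and positive semidefinite cones.

**Theorem 2.2** [21, Chapters 6 and 7]

(i) *A definable set-valued map with nonempty values has a definable selection.*

(ii) *The domain of a definable map can be partitioned into finitely many definable $C^1$ submanifolds on each of which the map is $C^1$. The partition can be chosen compatible with finitely many given definable sets.*

In particular, the domain of a definable map is a countable union of Borel sets on each of which the map is Lipschitz.

We also need two elementary lemmas.

**Lemma 2.1** *Let $X\subset\mathbb R^n$ be a Borel set and let $v:X\to\mathbb R^n$ be Lipschitz. If $x-sv(x)\notin X$ for all $x\in X$ and $s>0$, then $|X|=0$.*

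*Proof* By inner regularity we may assume that $X$ is compact. Let $L$ bound both $\|v\|$ and the Lipschitz constant of $v$. For $0<s<1/L$, put $X_s:=\{x-sv(x)\mid x\in X\}$. The map $x\mapsto x-sv(x)$ has a $(1-sL)^{-1}$-Lipschitz inverse, so $|X_s|\ge(1-sL)^n|X|$. The sets $X$ and $X_s$ are disjoint and lie in the closed $sL$-neighborhood of $X$, whose measure tends to $|X|$ as $s\downarrow0$. Hence $2|X|\le|X|$. □

**Lemma 2.2** *Let $V\subset\mathbb R^m$ be a linear subspace with $V\cap K=\{0\}$. Then there is $c>0$ such that $d(y,-K)\ge c\|y\|$ for all $y\in V+K$.*

*Proof* The cone $V+K$ is closed because $V\cap K=\{0\}$. If $v+k=-k'$ with $v\in V$ and $k,k'\in K$, then $k+k'\in V\cap K$, and so $k=k'=0$ by pointedness. Thus $V+K$ meets $-K$ only at the origin. The claim follows from the compactness of the unit sphere. □

## 3 Main results

We begin with finitely many convex objectives. We assume that $S$ has interior points. Otherwise the theorem applies in the affine hull of $S$, with the Lebesgue measure of that hull.

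**Theorem 3.1** *Let $S$ be convex with nonempty interior, let $K$ be definable and let $f$ be $K$-convex. Then, for almost every $\hat x\in E$, the Jacobian $J:=\nabla f(\hat x)$ exists and the following assertions hold.*

(i) $J(\mathbb R^n)\cap K=\{0\}$.

(ii) *The fiber $\widetilde S$ coincides with $\hat x+\ker J$ near $\hat x$.*

(iii) *The point $\hat x$ is a local weak sharp efficient solution. If $J\ne0$, the best constant in (1.1) is*

$$\eta(\hat x)=\min\{d(Jw,-K)\mid w\perp\ker J,\ \|w\|=1\}>0.$$

(iv) *The point $\hat x$ is properly efficient.*

*Proof* The set $S\setminus E$ is the projection of the $\sigma$-compact set $\{(x,y)\in S\times S\mid f(y)-f(x)\in-K\setminus\{0\}\}$. Hence $E$ is a Borel set. The boundary of $S$ is null, so we only consider interior points of $S$ at which $f$ is differentiable.

*Step 1: choice of directions.* For an $m\times n$ matrix $J$, let $v_0(J)$ be a vector with $Jv_0(J)\in-K\setminus\{0\}$ if there is one, and put $v_0(J):=0$ otherwise. By Theorem 2.2(i), $v_0$ can be chosen definable. For $i=1,\dots,n$, let $v_{\pm i}(J)$ be the orthogonal projection of $\pm e_i$ onto $\ker J$, where $e_1,\dots,e_n$ is the standard basis. These maps are definable as well, and

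$$Jv_i(J)\in-K,\qquad -n\le i\le n.$$

*Step 2: almost everywhere, these directions stay in the fiber.* Fix $i$ and write $v(x):=v_i(\nabla f(x))$. By (2.1),

$$f(x-sv(x))-f(x)\in-s\nabla f(x)v(x)+K\subset K,\quad\forall s>0.\tag{3.1}$$

Suppose that the left side vanishes for some $s>0$. For $0<s'<s$, the corresponding difference lies in $-K$ by convexity and in $K$ by (3.1), so it vanishes too.

Let $X$ be the Borel set of those $x\in E$ for which $f(x-v(x)/j)\ne f(x)$ for all $j\in\mathbb N$. For $x\in X$ and $s>0$, the left side of (3.1) belongs to $K\setminus\{0\}$. Hence $x-sv(x)$ is infeasible or dominated by $x$, and in particular it is not in $X$.

By Theorems 2.1 and 2.2, $X$ is, up to a null set, a countable union of Borel sets on each of which $v$ is Lipschitz. Lemma 2.1 gives $|X|=0$. Consequently, for almost every $\hat x\in E$ there is $s>0$ such that

$$f(\hat x-sv_i(J))=f(\hat x),\qquad -n\le i\le n.\tag{3.2}$$

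Fix such a point.

*Step 3: conclusions.* If $v_0(J)\ne0$, then $-sJv_0(J)\in K\setminus\{0\}$. Since $K$ is pointed, (3.1) then contradicts (3.2). This proves (i).

The set $\{x\mid f(x)\in f(\hat x)-K\}$ is convex. By (3.2) it contains the points $\hat x-sv_{\pm i}(J)$ for $1\le i\le n$, and hence a neighborhood of $\hat x$ in $\hat x+\ker J$. On that neighborhood (2.1) also gives $f(x)\in f(\hat x)+K$, so $f(x)=f(\hat x)$. Conversely, $f(x)=f(\hat x)$ implies $J(x-\hat x)\in-K$ by (2.1), and then $J(x-\hat x)=0$ by (i). This proves (ii).

If $J=0$, then $\widetilde S$ is a neighborhood of $\hat x$ and (1.1) is trivial. Otherwise $\eta(\hat x)>0$ by (i). Adding an element of $K$ to a vector does not decrease its distance from $-K$. Thus (2.1) and (ii) yield, for $x$ near $\hat x$,

$$d\big(f(x)-f(\hat x),-K\big)\ge d\big(J(x-\hat x),-K\big)\ge\eta(\hat x)\,d(x-\hat x,\ker J)=\eta(\hat x)\,d(x,\widetilde S).$$

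Taking $x=\hat x+sw$, where $w$ attains the minimum and $s\downarrow0$, shows that the constant is optimal. This proves (iii).

Finally, $f(x)-f(\hat x)\in J(\mathbb R^n)+K$ for every $x$. So (iv) follows from (i) and Lemma 2.2. □

**Remark 3.1** Let $K=\mathbb R^m_+$. At the points given by Theorem 3.1, the normal cone $N(\widetilde S,\hat x)$ is the span of the gradients $\nabla f_k(\hat x)$. By (i), $\max_k\langle\nabla f_k(\hat x),w\rangle>0$ for every nonzero $w$ in this span. Hence, for some $\eta>0$,

$$\eta\mathcal B_{\mathbb R^n}\cap N(\widetilde S,\hat x)\subset\operatorname{conv}\{\nabla f_1(\hat x),\dots,\nabla f_m(\hat x)\},$$

where $\mathcal B_{\mathbb R^n}$ is the closed unit ball. Thus the multiplier inclusion of [1] holds at almost every efficient solution of a convex problem without being assumed.

The next example shows that Theorem 3.1 is not just a statement about the interior of $E$. It also shows that no bound on the dimension of the exceptional set is possible.

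**Example 3.1** Let $n\ge2$, write $x=(t,y)$, and take $S:=[0,1]\times\mathbb R^{n-1}$ and $K=\mathbb R^2_+$. Let $\Gamma\subset S$ be a compact set whose sections $\{y\mid(t,y)\in\Gamma\}$, $t\in[0,1]$, are nonempty and convex. Put

$$G:=\operatorname{conv}\{(t,y,t^2)\mid(t,y)\in\Gamma\},\qquad h(x):=\min\{r+3\|x-x'\|\mid(x',r)\in G\}.$$

The function $h$ is finite and convex. Every $(t',y',r)\in G$ satisfies $r\ge t'^2$, with equality only if $(t',y')\in\Gamma$. It follows that $h(t,y)\ge t^2$ on $S$, with equality exactly on $\Gamma$. Therefore the convex problem with $f(t,y):=(t,\,h(t,y)-3t)$ has $E=\Gamma$.

First let $A\subset[0,1]$ be a Cantor set of positive length, and take $\Gamma=([0,1]\times\{0\})\cup(A\times[0,1]^{n-1})$. Then $E$ is nowhere dense and has positive measure.

Next let $\Gamma$ be the graph of a continuous map $\gamma$, chosen so that $\Gamma$ has Hausdorff dimension $n$. Such a map is obtained by concatenating scaled fractional Brownian paths whose indices tend to zero; see [23, Chapter 18]. The fibers of efficient points are now singletons. Weak sharpness at $(\tau,\gamma(\tau))$ forces $\|\gamma(t)-\gamma(\tau)\|=O(|t-\tau|)$ as $t\to\tau$. The part of $\Gamma$ over such $\tau$ is covered by countably many Lipschitz curves. Hence the efficient solutions that are not weak sharp form a set of dimension $n$.

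For strictly convex objectives, Theorem 3.1 yields a stability property of the whole Pareto set.

**Corollary 3.1** *Let $K=\mathbb R^m_+$, let $S$ be compact and convex with nonempty interior, and let $f_1,\dots,f_m$ be strictly convex. Then $E$ is closed and $|\operatorname{bd}E|=0$. If maps $f^j:\mathbb R^n\to\mathbb R^m$ with convex components converge pointwise to $f$, then their efficient sets $E^j$ in $S$ satisfy $|E^j\,\triangle\,E|\to0$.*

*Proof* If $x\in S\setminus E$, then the midpoint of $x$ and a dominating point is strictly better than $x$ in every objective. This persists for points near $x$, and for $f^j$ with $j$ large. Hence $E$ is closed and $x\notin E^j$ eventually.

By strict convexity, the fibers of efficient points are singletons. So for almost every $\hat x\in E$, Theorem 3.1 gives $\ker J=\{0\}$ and a number $\eta>0$ with

$$\max_k\langle\nabla f_k(\hat x),w\rangle\ge2\eta\|w\|,\quad\forall w\in\mathbb R^n.$$

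By [22, Theorem 24.5], all subgradients of $f_k$ at points near $\hat x$ are within $\eta$ of $\nabla f_k(\hat x)$. The same is true of the subgradients of $f^j_k$ at $\hat x$ for large $j$.

The subgradient inequality now shows that all points near $\hat x$ are efficient for $f$, and that $\hat x\in E^j$ eventually. Thus almost every point of $E$ is interior, and the indicator functions of $E^j$ converge almost everywhere to that of $E$. Dominated convergence finishes the proof. □

We now turn to a sequence of objectives $f_j$, $j\in\mathbb N$, ordered componentwise. In (1.1) and (1.2) the left side is then $\sup_j\{f_j(x)-f_j(\hat x)\}$, and the norm in (1.2) is the supremum norm. Points of the plane are written $z=(t,y)$.

**Theorem 3.2** *Let $S:=\{(t,y)\mid0\le y\le t\le1\}$ and $\varepsilon>0$. There are strongly convex $C^\infty$ functions $f_j:\mathbb R^2\to\mathbb R$, each of norm one in $C^2(S)$, and a Borel set $N\subset\operatorname{int}S$ with $|N|\ge(1-\varepsilon)|S|$, such that every $\hat x\in N$ has the following two properties.*

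(a) *For every $x\ne\hat x$ there is $j$ with $f_j(x)>f_j(\hat x)$.*

(b) *There is a unit vector $u(\hat x)$ with $\langle\nabla f_j(\hat x),u(\hat x)\rangle<0$ for all $j$.*

*Consequently, every point of $N$ is efficient, but is neither a local weak sharp efficient solution nor properly efficient. Moreover, $N$ lies in the boundary of the efficient set, and no point of $N$ is efficient for a nonempty finite subfamily of the objectives.*

The proof needs three lemmas. Fix a convex $C^\infty$ function $\rho:\mathbb R\to\mathbb R$ with $\rho=0$ on $(-\infty,0]$ and $\rho'>0$ on $(0,\infty)$.

**Definition 3.1** Let $Z\subset\mathbb R^2$ be compact and let $u:Z\to\mathbb R^2$ be continuous. Let $Q\subset Z$ be such that $Q$ and $Z\setminus Q$ are compact.

The set $Q$ is *isolable in $Z$* iff there is a nonnegative convex $C^\infty$ function $g$ on $\mathbb R^2$ that vanishes on a neighborhood of $Q$ and satisfies $\langle\nabla g,u\rangle<0$ on $Z\setminus Q$.

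An affine function $\ell$ is a *cut* of $Z$ iff $\ell<0$ on $Q$ and $\langle\nabla\ell,u\rangle<0$ on $Z\cap\{\ell>0\}$. The *remainder* of the cut is $Z\cap\{\ell\le0\}$.

These notions are invariant under affine changes of coordinates, with $u$ transformed as a vector field. They are also unchanged when $u$ is multiplied by a positive continuous function.

**Lemma 3.1** *If finitely many successive cuts reduce $Z$ to $Q$, then $Q$ is isolable in $Z$.*

*Proof* The function $g=0$ isolates $Q$ in itself. By induction, it suffices to pass from the remainder of one cut $\ell$ back to $Z$.

Let $g$ isolate $Q$ in the remainder. The set

$$Y:=\{z\in Z\setminus Q\mid\langle\nabla g(z),u(z)\rangle\ge0\}$$

is compact and contained in $\{\ell>0\}$. The derivative $\langle\nabla(\rho\circ\ell),u\rangle$ is nonpositive on $Z$ and negative on $Y$. Moreover, $\rho\circ\ell$ vanishes near $Q$. Hence $g+M\rho\circ\ell$ isolates $Q$ in $Z$ for large $M$. □

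**Lemma 3.2** *Let $P=(t_0,y_0)$. Suppose that $Z\subset\{t_0<t<t_0+1\}$ is the union of two compact sets $Z'\supset Q$ and $Z''$, which lie strictly on opposite sides of a nonvertical line through $P$. If $u(z)$ is a positive multiple of $z-P$ on $Z''$, then finitely many cuts reduce $Z$ to $Z'$.*

*Proof* After a translation, a shear and possibly a reflection, we have $P=0$, $Z'\subset\{y<0\}$ and $Z''\subset\{y>0\}$. Choose $\delta>0$ with $y<-2\delta$ on $Z'$. Let $\sigma>0$ be the maximum of $y/t$ on the part of $Z''$ that still remains, and put

$$\ell(t,y):=y-(\sigma+\delta)t+2\delta.$$

Then $\ell<0$ on $Z'$. On the remaining part of $Z''$ we have $\langle\nabla\ell,z\rangle=y-(\sigma+\delta)t<0$. So $\ell$ is a cut.

If $y/t\ge\sigma-\delta$, then $\ell\ge2\delta(1-t)>0$. Thus each such cut lowers $\sigma$ by at least $\delta$ or removes what is left of $Z''$. The process ends after finitely many cuts. □

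A *marked triangle* $T=(F;A,B)$ is a closed nondegenerate triangle with a distinguished vertex $F$, called its focus. It carries the field

$$u_T(z):=\frac{z-F}{\|z-F\|}.$$

Given $0<\theta\le1/2$ and an integer $q\ge2/\theta$, set

$$M_i:=A+\tfrac iq(B-A),\qquad P_i:=F+\theta(M_i-F),\qquad T^\theta:=F+\theta(T-F).$$

The *$(\theta,q)$-subdivision* of $T$ consists of the $2q$ marked triangles

$$C_i:=(P_i;M_i,M_{i+1}),\qquad D_i:=(F;P_i,M_{i+1}),\qquad 0\le i<q.$$

They have disjoint interiors and cover $T$. The triangles $C_i$ make up the fraction $1-\theta$ of the area of $T$, and $|T^\theta|=\theta^2|T|$.

**Lemma 3.3** *Let $T'$ range over the $(\theta,q)$-subdivision of $T$.*

(i) $\sum_{T'}|T'|\operatorname{diam}T'\le(1-\theta/4)\,|T|\operatorname{diam}T$.

(ii) *The supremum of $\|u_{T'}(z)-u_T(z)\|$ over all $T'$ and all $z\in\operatorname{int}T'$ tends to zero as $q\to\infty$.*

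(iii) *Choose any compact sets $Q_{T'}\subset\operatorname{int}T'\setminus T^\theta$. Let $Z$ be their union, with the field $u:=u_{T'}$ on $Q_{T'}$. Then each $Q_{T'}$ is isolable in $Z$.*

*Proof* (i) We have $\operatorname{diam}D_i\le\operatorname{diam}T$ and

$$\operatorname{diam}C_i\le(1-\theta+1/q)\operatorname{diam}T\le(1-\theta/2)\operatorname{diam}T.$$

It remains to note that $(1-\theta)(1-\theta/2)+\theta\le1-\theta/4$.

For the other assertions, use affine coordinates with $F=(0,0)$, $A=(1,0)$ and $B=(1,1)$. Then $M_i=(1,i/q)$ and $T^\theta=T\cap\{t\le\theta\}$.

(ii) On $D_i$ the two fields agree. On $C_i$ both have positive first coordinate, and both have slope in $[i/q,(i+2)/q]$.

(iii) The set $Z$ lies in the strip $\theta<t<1$. In this strip the lines

$$FM_0,\quad P_0M_1,\quad FM_1,\quad P_1M_2,\quad\dots,\quad FM_q$$

are pairwise disjoint and are listed from bottom to top. The pieces $Q_{C_0},Q_{D_0},Q_{C_1},Q_{D_1},\dots$ lie, in this order, strictly between consecutive lines.

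Fix a target piece. By Lemma 3.1, it suffices to show that the highest or the lowest remaining piece can be removed by cuts whenever it is not the target. There are four cases.

* The highest piece is $Q_{C_i}$. Apply Lemma 3.2 with the point $P_i$ and the line $FM_i$, which passes through $P_i$.
* The lowest piece is $Q_{C_i}$. Apply Lemma 3.2 with the point $P_i$ and the line $P_iM_{i+1}$.
* The lowest piece is $Q_{D_i}$. Apply Lemma 3.2 with the point $F$ and the line $FM_{i+1}$.
* The highest piece is $Q_{D_i}$. The line $P_iM_{i+1}$ has slope $\frac iq+\frac1{q(1-\theta)}$, whereas $u$ has slope less than $\frac{i+1}q$ on $Q_{D_i}$. So the height above this line is a cut, and it removes exactly $Q_{D_i}$. □

*Proof of Theorem 3.2* Put $\theta_\nu:=1/(\nu+\nu_0)$ for $\nu\ge0$, where $\nu_0\ge2$ is so large that $2\sum_\nu\theta_\nu^2\le\varepsilon/2$. Note that $\sum_\nu\theta_\nu=\infty$.

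For a triangle $T$, let $h_T$ be the sum of the three functions $\rho\circ\ell$, where the affine inequalities $\ell\le0$ define $T$. Then $h_T$ is smooth and convex, vanishes on $T$, and is positive outside $T$. Let also

$$f_*(z):=\|z-(3,0)\|^2.$$

We have $\langle\nabla f_*(z),z\rangle=2(t^2+y^2-3t)<0$ on $S\setminus\{0\}$.

*Step 1: the induction.* At stage $\nu$ we construct a finite family $\mathcal T_\nu$ of marked triangles that cover $S$ and have disjoint interiors. Each $T\in\mathcal T_\nu$ carries a compact set $Q_T\subset\operatorname{int}T$. We let $Z_\nu$ be the union of these sets, and we put $u_\nu:=u_T$ on $Q_T$.

We also construct nonnegative convex $C^\infty$ functions $g_T$ such that

$$g_T=0\ \text{near }Q_T,\qquad g_T>0\ \text{outside }T,\qquad\langle\nabla g_T,u_\nu\rangle<0\ \text{on }Z_\nu\setminus Q_T.\tag{3.3}$$

At stage $0$, take the single triangle $S$ with focus at the origin. Choose $Q_S$ with $|Q_S|\ge(1-\varepsilon/2)|S|$, and put $g_S:=h_S$.

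Suppose that stage $\nu$ is complete. By compactness, there is $\kappa_\nu>0$ such that the last inequality in (3.3) persists, for all $T\in\mathcal T_\nu$, when $u_\nu(z)$ is replaced by any vector within distance $\kappa_\nu$ of it. For $\nu=0$ we require the same of the inequality $\langle\nabla f_*,u_0\rangle<0$ on $Z_0$. For $\nu\ge1$ we also require $\kappa_\nu\le\kappa_{\nu-1}/2$.

Let $\mathcal T_{\nu+1}$ consist of the $(\theta_\nu,q)$-subdivisions of all $T\in\mathcal T_\nu$. By Lemma 3.3(ii), we can take $q$ so large that the fields change by at most $\kappa_\nu/2$. For each $T'$ in the subdivision of $T$, choose a compact set

$$Q_{T'}\subset(Q_T\cap\operatorname{int}T')\setminus T^{\theta_\nu}.$$

Since $\sum_T|T^{\theta_\nu}|=\theta_\nu^2|S|$, inner regularity allows us to do this so that

$$Z_{\nu+1}\subset Z_\nu,\qquad|Z_\nu\setminus Z_{\nu+1}|\le2\theta_\nu^2|S|.\tag{3.4}$$

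By Lemma 3.3(iii), some function $g$ isolates $Q_{T'}$ in $Z_{\nu+1}\cap Q_T$. Put

$$g_{T'}:=g+Mg_T+\delta h_{T'}.$$

The function $g_T$ vanishes near $Q_T$. By the choice of $\kappa_\nu$, its derivative along $u_{\nu+1}$ is negative on the compact set $Z_{\nu+1}\setminus Q_T$. So for large $M$, the function $g+Mg_T$ has negative derivative along $u_{\nu+1}$ on the whole compact set $Z_{\nu+1}\setminus Q_{T'}$. This persists after adding $\delta h_{T'}$ with $\delta>0$ small. Thus (3.3) holds at stage $\nu+1$.

*Step 2: the limit.* Let $Z:=\bigcap_\nu Z_\nu$. By (3.4), $|Z|\ge(1-\varepsilon)|S|$. On $Z$, the fields $u_\nu$ converge uniformly to a field $u$ of unit vectors, and

$$\|u-u_\nu\|\le\sum_{i\ge\nu}\kappa_i/2\le\kappa_\nu.$$

Hence, for every triangle $T$ of every stage,

$$\langle\nabla g_T,u\rangle\le0\quad\text{and}\quad\langle\nabla f_*,u\rangle<0\qquad\text{on }Z.\tag{3.5}$$

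For $z\in Z$, let $T_\nu(z)$ be the triangle $T\in\mathcal T_\nu$ with $z\in Q_T$. These triangles are nested. By Lemma 3.3(i),

$$\int_Z\operatorname{diam}T_\nu(z)\,dz\le|S|\operatorname{diam}S\prod_{i<\nu}(1-\theta_i/4)\longrightarrow0.$$

Therefore the Borel set $N:=\{z\in Z\mid\operatorname{diam}T_\nu(z)\to0\}$ has the same measure as $Z$.

*Step 3: the objectives.* Enumerate the functions $g_T+f_*/k$, where $k\in\mathbb N$ and $T$ runs over the triangles of all stages. Divide each by its norm in $C^2(S)$, and call the resulting functions $f_j$. They are smooth and strongly convex, and (b) follows from (3.5).

Let $\hat x\in N$ and $x\ne\hat x$. Choose $\nu$ with $x\notin T:=T_\nu(\hat x)$. Then $g_T(x)>0=g_T(\hat x)$. So $g_T+f_*/k$ is larger at $x$ than at $\hat x$ when $k$ is large. This proves (a).

*Step 4: the consequences.* By (a), $\hat x$ is efficient and $\widetilde S=\{\hat x\}$. Write $u=u(\hat x)$. By (b) and the uniform bound on second derivatives, there is a constant $c$ such that

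$$\sup_j\{f_j(\hat x+su)-f_j(\hat x)\}\le cs^2$$

for small $s>0$. On the other hand, $d(\hat x+su,\widetilde S)=s$, and $|f_1(\hat x+su)-f_1(\hat x)|$ is of exact order $s$. So both (1.1) and (1.2) fail.

By convexity and (b), $f_j(\hat x-su)>f_j(\hat x)$ for all $j$ and all $s>0$. Hence $\hat x$ is a boundary point of the efficient set. Finally, by (b), $u$ is a common strict descent direction at the interior point $\hat x$ for every finite subfamily. □

**Remark 3.2** The ray $\{\hat x-su(\hat x)\mid s>0\}$ misses $N$ for every $\hat x\in N$, so $N$ is a set of Nikodym type.

The moduli of strong convexity in Theorem 3.2 cannot be bounded away from zero. To see this, let $S$ be convex with nonempty interior, and suppose that $\mu I\preceq\nabla^2f_j\preceq LI$ on $S$ for all $j$, with $\mu>0$. Let $\hat x\in E\cap\operatorname{int}S$.

If no unit vector $u$ satisfies $\langle\nabla f_j(\hat x),u\rangle\le0$ for all $j$, then compactness of the sphere shows that finitely many objectives already make $\hat x$ sharp. If such a vector exists and $s>0$ is small, then $\langle\nabla f_j(x),u\rangle\le-\mu s/2$ for all $j$ and all $x$ within $\mu s/(2L)$ of $\hat x-su$. All these points $x$ are dominated, so $\hat x$ is not a density point of $E$. Thus, for such families, almost every efficient solution is sharp.

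We return to finitely many objectives and drop convexity.

**Theorem 3.3**

(i) *If $f$, $S$ and $K$ are definable, then almost every efficient solution of (MOP) is a local weak sharp efficient solution.*

(ii) *Let $K=\mathbb R^m_+$ and $m>n$. Let $f$ be locally Lipschitz and let $S$ be closed. Fix an $m\times n$ matrix $B$ all of whose $n\times n$ minors are nonzero. Then, for all but countably many $s\in\mathbb R$, almost every efficient solution for the objective $x\mapsto f(x)+sBx$ on $S$ is a local sharp efficient solution.*

*Proof* (i) The set $E$ is definable. Let $v_0$ be the selection from the proof of Theorem 3.1. By Theorem 2.2, almost every $\hat x\in E$ has an open neighborhood contained in $E$ on which $f$ is $C^1$ with constant rank and $v:=v_0\circ\nabla f$ is $C^1$.

Suppose that $v(\hat x)\ne0$, and let $\gamma$ be the integral curve of $v$ starting at $\hat x$. Then $(f\circ\gamma)'$ takes values in $-K$ and is nonzero at $0$. So $\gamma(s)$ dominates $\hat x$ for small $s>0$, a contradiction. Hence $V:=\nabla f(\hat x)(\mathbb R^n)$ meets $K$ only at the origin.

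By the constant rank theorem, as $x\to\hat x$,

$$d(x,\widetilde S)=O\big(\|f(x)-f(\hat x)\|\big),\qquad d\big(f(x)-f(\hat x),V\big)=o\big(\|f(x)-f(\hat x)\|\big).$$

Together with Lemma 2.2, this gives (1.1).

(ii) Let $X_s$ be the set of points where $f$ is differentiable and some $n\times n$ minor of $\nabla f(x)+sB$ vanishes. Each minor is a polynomial of degree exactly $n$ in $s$. So each point belongs to at most $n\binom mn$ of the sets $X_s$. It follows that $|X_s|=0$ for all but countably many $s$.

Fix such an $s$. Almost every efficient solution $\hat x$ is a density point of $S$ at which $f$ is differentiable and any $n$ rows of $J:=\nabla f(\hat x)+sB$ are linearly independent. At a density point every direction is tangent to $S$. Hence efficiency excludes a vector $w$ for which all components of $Jw$ are negative.

Now suppose that $Jw\in-\mathbb R^m_+$ for some $w\ne0$. At most $n-1$ rows of $J$ vanish on $w$, and these rows are linearly independent. So a small change of $w$ makes all components of $Jw$ negative, which was excluded.

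Therefore $\max_k(Jw)_k>0$ for all $w\ne0$. By compactness of the sphere and differentiability at $\hat x$, the point $\hat x$ is a local sharp efficient solution. □

Our last example shows that smoothness cannot replace convexity or definability, and that exceptional parameters do occur in Theorem 3.3(ii).

**Example 3.2** Let $A\subset[0,1]$ be a Cantor set of positive length. Choose a $C^\infty$ function $g:\mathbb R\to\mathbb R$ with $g'\ge0$ and $\{g'=0\}=A$. Take $S:=[0,1]$, $K=\mathbb R^2_+$ and $f:=(g,-g)$.

Since $g$ is strictly increasing, every feasible point is efficient and every fiber is a singleton. For $\hat x\in A$,

$$\max_k\{f_k(x)-f_k(\hat x)\}=|g(x)-g(\hat x)|=o(|x-\hat x|).$$

Hence no point of $A$ is a local weak sharp efficient solution.
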